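\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\med}{med}
\allowdisplaybreaks

\title{\Large Sharp Size Control for Linear Programming Confidence Bands under Shape Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chiang, Kato, Sasaki and Ura (2021) compute shape-restricted confidence bands by linear programming. Their size control theorem allows at most $k=O(n^{1/2})$ sieve terms. We prove size control for the same region under strictly weaker conditions and find where it breaks down. With $\nu>2$ conditional moments, $k$ may be almost $n^{1-2/\nu}$ for splines, and for global bases if the noise is symmetric. For general bases and noise with $\nu>4$, the sharp order is $\sqrt{n\log n}$. We obtain an explicit formula for the limiting coverage and an example in which the region becomes empty beyond an exact constant multiple of this order. We then construct another linear program that controls size for any basis and any $\nu>2$, with $k$ as large as $n$ up to logarithmic factors for standard bases.
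\begin{description}
\item[Keywords:] confidence band, linear programming, shape restriction, sieve, studentization.
\item[JEL Classification:] C12, C14, C21
\end{description}
\end{abstract}

\section{Introduction}

A shape-restricted confidence band can be computed by linear programming as soon as one has a confidence polytope for the sieve coefficients. \citet{CKSU}, henceforth CKSU, build such a polytope by whitening the least squares score with its estimated covariance matrix and bounding the largest coordinate. Their main result, Theorem 2, states that the resulting region controls size. Its conditions confine the sieve dimension to $k=O(n^{1/2})$ for every basis, and to $k=O(n^{1/3})$ for Legendre polynomials. Rough regression functions and multivariate regressors call for larger sieves.

This paper determines how far the method extends. We first prove size control for the unmodified region under conditions that are implied by those of CKSU. The admissible dimension grows by a power of $n$ for Legendre polynomials and, given more than four moments, for splines and for symmetric noise. We next show that no such gain is possible in general. Estimating the whitening matrix shifts the statistic by a deterministic vector, which we compute. For the Haar basis and two-point noise with skewness $\mu_3>0$, the region is valid below $k=(2/\mu_3)\sqrt{n\log n}$. Above that value a true shape restriction makes it empty with probability tending to one. Finally, we give a different polytope that remains valid for nearly linear $k$ with only $2+\delta$ moments.

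Inference under shape restrictions has a large literature, surveyed by \citet{CSS}. See \citet{Dumbgen} for optimal bands, and \citet{FH} and \citet{Bai} for methods based on linear systems. The uniform theory of series least squares is developed by \citet{BCCK}, \citet{CC} and, for local bases, \citet{CFF}. With $\nu$ moments, that theory does not go beyond $k=n^{1-2/\nu}$. For a single contrast of misspecified regression coefficients, \citet{CKR} reach dimension $n^{2/3}$, and \citet{ABG} reach nearly linear dimension by stochastic gradient descent. \citet{CK} obtain joint confidence sets in nearly linear dimension by coordinatewise self-normalization. Their bounds use fourth moments, and their sets are not polytopes. Gaussian approximation for coordinatewise self-normalized sums is studied by \citet{CTUK} and made sharp by \citet{SZ}. These results do not cover whitening by a full estimated matrix. \citet{CLX} do transform by an estimated matrix, but their estimator exploits sparsity.

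The mechanism behind our shift is familiar from the generalized method of moments, where third moments correlate the estimated weight matrix with the sample moments \citep{AS,NS}. A related bias of order $k/\sqrt n$, caused by misspecification, is analyzed by \citet{CKR}. Our contribution is to determine the effect of such a bias on the whitened supremum statistic. The main difficulty is that the whitening error is not small in Euclidean norm. We separate its mean from its fluctuation and control the latter coordinate by coordinate.

Section \ref{sec:method} recalls the procedure, and Section \ref{sec:size} contains the results on its size. Section \ref{sec:large} introduces the new polytope. Section \ref{sec:rkd} specializes to the regression kink design, and Section \ref{sec:conc} closes with open questions. All proofs are in the appendix.

The observations $(Y_i,X_i)$, $i\le n$, are i.i.d.\ copies of $(Y,X)$, and $E_n$ is their empirical mean. Their law and the basis may change with $n$. Each limit theorem therefore holds uniformly over any class of laws on which its assumptions hold uniformly. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ell\equiv\log n$. A sequence is \emph{polynomially small} if it is $O(n^{-c})$, or $O_P(n^{-c})$ when random, for some $c>0$. The level $\alpha\in(0,1)$ is fixed.

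\section{Inference Method}\label{sec:method}

The construction in this section is that of CKSU. Let $g_0(x)\equiv E[Y\mid X=x]$, and let $\mathbf A_0,\mathbf A_1$ be known linear operators whose values are functions on sets $\mathcal W_0,\mathcal W_1$. The target is $\theta_0\equiv\mathbf A_0g_0$. Take basis functions $p=(p_1,\dots,p_k)^T$ with $k\ge2$. Suppressing the argument $X$, define
$$
Q\equiv E[pp^T],\qquad \bar\beta\equiv Q^{-1}E[pY],\qquad e\equiv Y-p^T\bar\beta,\qquad \Omega\equiv E[pp^Te^2],
$$
and put $a_m(w)\equiv[\mathbf A_mp](w)\in\R^k$ for $m=0,1$.

\begin{assumption}\label{a:shape}
The shape restriction $\mathbf A_1g_0\le0$ holds on $\mathcal W_1$. For $m=0,1$, a known function $\delta_m$ satisfies $|\mathbf A_m(g_0-p^T\bar\beta)|\le\delta_m$ on $\mathcal W_m$.
\end{assumption}

For a polyhedron $\mathcal P\subset\R^k$, let $CR(\mathcal P)$ consist of the functions $\theta$ for which some $\beta\in\mathcal P$ satisfies
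$$
|a_0(w)^T\beta-\theta(w)|\le\delta_0(w)\ \text{ on }\mathcal W_0,\qquad a_1(w)^T\beta\le\delta_1(w)\ \text{ on }\mathcal W_1.
$$
The endpoints of its projection on $\theta(w)$ are values of linear programs (CKSU, Theorem 1). Under Assumption \ref{a:shape}, the choice $\beta=\bar\beta$ shows that
\begin{equation}\label{eq:incl}
\bar\beta\in\mathcal P\quad\Longrightarrow\quad\theta_0\in CR(\mathcal P).
\end{equation}

Let $\hat e$ be the least squares residual and $\hat\Omega\equiv E_n[pp^T\hat e^2]$. The CKSU region is $CR(\B)$, where
$$
\B\equiv\left\{\beta:\left\|\hat\Omega^{-1/2}E_n[p(Y-p^T\beta)]\right\|_\infty\le cv\right\}.
$$
Here $cv$ is the $(1-\alpha)$ quantile of $\|\hat\Omega^{-1/2}E_n[\eta p\hat e]\|_\infty$ given the data, for independent Rademacher multipliers $\eta_i$. Square roots of matrices are symmetric. The sample matrices are invertible with probability tending to one in all our results, so the definition on the complementary event is immaterial.

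\section{Size Control}\label{sec:size}

\begin{assumption}\label{a:mom}
(a) The eigenvalues of $Q$ and $\Omega$ lie in a fixed compact subset of $(0,\infty)$. (b) For a fixed $\nu>2$, $\sup_xE[|e|^\nu\mid X=x]=O(1)$.
\end{assumption}

We measure the size of the sieve by
$$
\xi\equiv\sup_x\|p(x)\|,\qquad \rho\equiv\xi^2/n,\qquad \lambda_q\equiv\left(n^{1-q/2}E\|p\|^q\right)^{1/q}.
$$
Assumption \ref{a:mom}(a) gives $k=O(\xi^2)$. Splines, wavelets and trigonometric polynomials have $\xi^2\asymp k$, and then $\lambda_q^2\asymp k/n^{1-2/q}$.

Join two indices $j,j'$ by an edge if $p_jp_{j'}\not\equiv0$. We call the basis \emph{local} if every ball of radius $m$ in this graph has at most $C(1+m)^d$ vertices, for constants $C,d$ free of $n$. Tensor-product B-splines of fixed order are local.

\begin{theorem}\label{t:size}
Let Assumptions \ref{a:shape} and \ref{a:mom} hold, and let $\rho$ be polynomially small. Suppose that one of the following holds:
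\begin{enumerate}
\item[(i)] $\nu\le4$ and $\lambda_\nu^4\log k\to0$;
\item[(ii)] $\nu>4$ and $E\|p\|^4=o(n\log k)$;
\item[(iii)] the basis is local and $\lambda_\nu$ is polynomially small;
\item[(iv)] $Y-g_0(X)$ is symmetric given $X$, and both $\lambda_\nu$ and $\xi\sup_x|g_0(x)-p(x)^T\bar\beta|$ are polynomially small.
\end{enumerate}
Then
$$
\PP(\bar\beta\in\B)\to1-\alpha\qquad\text{and}\qquad\liminf_{n\to\infty}\PP(\theta_0\in CR(\B))\ge1-\alpha.
$$
\end{theorem}

This contains Theorem 2 of CKSU. Their conditions imply our Assumption \ref{a:mom} and include
\begin{equation}\label{eq:old}
\xi^2\log k=O(n^{1-2/\nu}),\qquad \xi^2k=O(n).
\end{equation}
Appendix \ref{s:pf1} shows that \eqref{eq:old} implies (i) or (ii). Their moment and growth conditions on the whitened score and their Lipschitz condition on the basis are not needed.\footnote{We do not use their theorem. Its proof needs a remainder to be smaller than $1/(\sqrt n\log k)$, and the bound derived there ensures this when $n^{1/\nu}\xi^2\log^{3/2}k=o(\sqrt n)$. Theorem \ref{t:size} thus also supplies a proof on the whole range \eqref{eq:old}.} When $\xi^2\asymp k$, cases (iii) and (iv) allow $k=n^{1-2/\nu-c}$ for every $c>0$, while case (ii) allows $k=o(\sqrt{n\log n})$.

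The next theorem explains the difference. Let $G_t\equiv(\Omega+tI)^{-1}$ and $d\mu(t)\equiv dt/(\pi\sqrt t)$ on $(0,\infty)$, so that $\Omega^{-1/2}=\int G_t\,d\mu$. Define the shift
\begin{equation}\label{eq:b}
b\equiv-\frac1{\sqrt n}\int G_t\,E\left[pe\left\{e^2p^TG_tp-2p^TQ^{-1}\Omega G_tp\right\}\right]d\mu(t).
\end{equation}
The first term reflects skewness. The second comes from estimating the residuals, and it vanishes if $g_0$ is in the sieve. Let $c_\alpha$ solve $\{2\Phi(c_\alpha)-1\}^k=1-\alpha$, and set
$$
\Pi(b)\equiv\prod_{j=1}^k\left\{\Phi(c_\alpha-b_j)-\Phi(-c_\alpha-b_j)\right\}\le\Pi(0)=1-\alpha .
$$

\begin{theorem}\label{t:formula}
Let Assumption \ref{a:mom} hold with $\nu\ge4$, and suppose that
\begin{equation}\label{eq:range}
\left\{\sqrt\rho\,(1+\lambda_4^2)+\lambda_\nu^2\right\}(1+\lambda_4^2)\quad\text{is polynomially small.}
\end{equation}
Then $\|b\|=O(\lambda_4^2)$ and
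$$
\PP(\bar\beta\in\B)=\Pi(b)+o(1).
$$
Moreover, $\Pi(b)\to1-\alpha$ if $\|b\|\to0$, or if $k\to\infty$ and $\limsup\|b\|/\sqrt{2\log k}<1$.
\end{theorem}

For $\xi^2\asymp k\asymp n^a$, condition \eqref{eq:range} reads $a<\min\{3/5,\,3/4-1/\nu\}$. In this range, $\B$ has asymptotic level $1-\alpha$ if and only if $\Pi(b)\to1-\alpha$. Since \eqref{eq:incl} is only an implication, one might hope that the band survives when $\B$ fails. The following example rules this out.

\begin{theorem}\label{t:sharp}
Let $X$ be uniform on $[0,1]$. Let $Y$ be independent of $X$ and take two values, with mean $0$, variance $1$ and fixed third moment $\mu_3>0$. Let $p$ be any orthonormal basis of the step functions on $k$ equal cells with $p_1\equiv1$, such as the Haar basis, and let $k/n$ be polynomially small. Impose the true restriction $g_0\ge0$, that is $\mathbf A_1g=-g$, with $\delta_1=0$. For every $\mathbf A_0$ and every $\delta_0\ge0$:
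\begin{enumerate}
\item[(a)] if $\limsup k/\sqrt{n\log n}<2/\mu_3$, then $\PP(\bar\beta\in\B)\to1-\alpha$;
\item[(b)] if $\liminf k/\sqrt{n\log n}>2/\mu_3$, then $\PP(CR(\B)=\emptyset)\to1$.
\end{enumerate}
\end{theorem}

Here $E\|p\|^4=k^2$ and $\mu_3$ is arbitrary. Hence $o(n\log k)$ in Theorem \ref{t:size}(ii) cannot be replaced by any fixed positive multiple of $n\log k$, even for bounded noise and a correctly specified sieve. The cell indicators span the same sieve and are local, so with that basis the region is valid up to $k=n^{1-c}$. Validity therefore depends on the basis and not only on its span. Discontinuity is not the cause: the trigonometric basis with odd $k$ has the same shift $b=-(\mu_3k/(2\sqrt n),0,\dots,0)^T$.

\section{Inference Method for Large Sieves}\label{sec:large}

We now change the polytope so that neither skewness nor heavy tails restrict the power of $n$ at which $k$ may grow. Choose nonzero directions $d_1,\dots,d_J\in\R^k$ with $\log J=O(\ell)$. Natural choices are the coordinate vectors and the vectors $a_0(w)$ on a grid.

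\begin{algorithm}
\begin{enumerate}
\item[]
\item Set aside a block $I_0$ of $\lfloor n/\ell\rfloor$ observations and $L=2\lceil\ell^2\rceil+1$ blocks $I_1,\dots,I_L$ of $m=\lfloor n/\ell^3\rfloor$ observations each. Let $E_N$ be the mean over the remaining $N=n(1-o(1))$ observations.
\item On $I_0$, compute the sample Gram matrix $\tilde Q$ and the least squares estimate $\tilde\beta_0$. Put $u_j=\tilde Q^{-1}d_j$.
\item For each $l\le L$, start at $\tilde\beta_0$ and pass once through $I_l$ with the update
$$
\beta\leftarrow\beta+\gamma\tilde Q^{-1}p(X_i)\{Y_i-p(X_i)^T\beta\},\qquad\gamma=2\ell/m.
$$
Call the result $\tilde\beta_l$.
\item Let $\zeta_{jl}$ be $u_j^Tp\,(Y-p^T\tilde\beta_l)$ clipped at $\pm\|u_j\|\sqrt n/\ell^4$. Compute
$$
\hat\theta_j=\med_l\left\{d_j^T\tilde\beta_l+E_N[\zeta_{jl}]\right\},\qquad\hat\sigma_j=\med_lE_N[\zeta_{jl}^2]^{1/2}.
$$
\item With independent standard normal multipliers $\eta_i$, let $\widehat{cv}$ be the conditional $(1-\alpha)$ quantile of $\max_j|\med_l\sqrt NE_N[\eta\zeta_{jl}]|/\hat\sigma_j$. Report $CR(\widehat\B)$, where
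$$
\widehat\B\equiv\left\{\beta:\sqrt N|d_j^T\beta-\hat\theta_j|\le\widehat{cv}\,\hat\sigma_j\text{ for all }j\right\}.
$$
\end{enumerate}
\end{algorithm}

The algorithm combines three known devices: constant-step stochastic approximation \citep{BM}, truncation \citep{Catoni}, and medians of independent replicates \citep{NY}. Write $\sigma^2(d)\equiv d^TQ^{-1}\Omega Q^{-1}d$ for the sandwich variance.

\begin{theorem}\label{t:new}
Let Assumptions \ref{a:shape} and \ref{a:mom} hold, and suppose that $\xi^2(\log n)^{14+10/(\nu-2)}=O(n)$. Then
$$
\PP(\bar\beta\in\widehat\B)\to1-\alpha,\qquad\liminf_{n\to\infty}\PP(\theta_0\in CR(\widehat\B))\ge1-\alpha,
$$
and $\widehat{cv}\le\sqrt{2\log(2J/\alpha)}$ with probability tending to one. Uniformly over $w$ such that $a_0(w)$ is one of the directions, the interval for $\theta_0(w)$ has length at most
\begin{equation}\label{eq:length}
2\delta_0(w)+(2+o_P(1))\,\widehat{cv}\,\sigma(a_0(w))/\sqrt n.
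\end{equation}
If the directions include the coordinate vectors and a $1/n$-net of $\{a_0(w)/\|a_0(w)\|:a_0(w)\neq0\}$, then \eqref{eq:length} holds uniformly over $\mathcal W_0$.
\end{theorem}

The approximation error need not vanish, and we have not optimized the logarithmic factor. For $\theta_0=g_0$, the stochastic part of \eqref{eq:length} is $O_P(\xi\sqrt{\log n/n})$. This is the rate that \citet{CC} obtain for least squares under $k\lesssim(n/\log n)^{1-2/\nu}$.

The band can also be much shorter than the CKSU band. Without shape restrictions, the stochastic part of the length of the latter is $2cv\|\hat\Omega^{1/2}E_n[pp^T]^{-1}p(x)\|_1$. For the trigonometric basis with $Q=\Omega=I$, in the setting of Theorem \ref{t:size}, this is of order $k\sqrt{\log k/n}$, whereas \eqref{eq:length} gives $\sqrt{k\log n/n}$.

\section{Application to Regression Kink Design}\label{sec:rkd}

In the regression kink design, $\theta_0$ is a known multiple of the jump of $g_0'$ at a point $\bar x$. CKSU use $k/2$ orthonormal Legendre polynomials on each side of $\bar x$ within a fixed window. Suppose that Assumption \ref{a:mom} holds and that $X$ has a bounded density on the window.

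This basis has $\xi\asymp k$, so \eqref{eq:old} forces $k=O(n^{1/3})$. However, $\|p(x)\|$ is that large only near $\bar x$ and the two ends of the window. Let $\Delta(x)$ be the distance to these three points. Theorem 7.3.3 of \citet{Szego} states that $|P_j(y)|\le(2/(\pi j))^{1/2}(1-y^2)^{-1/4}$ for the Legendre polynomials, $j\ge1$. Together with $|P_j|\le1$, it gives
$$
\|p(x)\|^2\le C\min\{k^2,\,k\Delta(x)^{-1/2}\}.
$$
Thus $E\|p\|^4=O(k^2\log k)$, and $E\|p\|^\nu=O(k^{\nu/2})$ for $\nu<4$. Theorem \ref{t:size} therefore applies to $k=n^a$ for every $a<\min\{1/2,\,1-2/\nu\}$.

For the scalar kink effect, the empirical work of CKSU uses a one-direction variant of $\B$. Theorem \ref{t:new} with $J=1$ provides a counterpart of that variant for every $a<1/2$ and every $\nu>2$. Table \ref{tab} collects these and the other admissible rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
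\hline\hline
Basis & Condition \eqref{eq:old} & Theorem \ref{t:size} & Theorem \ref{t:new}\\
\hline
Legendre & $\min\{\frac13,\frac12-\frac1\nu\}$ & $\min\{\frac12,1-\frac2\nu\}$ & $\frac12$\\[3pt]
B-splines & $\min\{\frac12,1-\frac2\nu\}$ & $1-\frac2\nu$ & $1$\\[3pt]
Trigonometric, case (iv) & $\min\{\frac12,1-\frac2\nu\}$ & $1-\frac2\nu$ & $1$\\[3pt]
Trigonometric, any noise & $\min\{\frac12,1-\frac2\nu\}$ & $\min\{\frac12,1-\frac2\nu\}$ & $1$\\[3pt]
\hline\hline
\end{tabular}
\caption{Supremum of the exponents $a$ for which $k=n^a$ is allowed.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

The CKSU region controls size for much larger sieves than was known when the basis is local or the noise is symmetric. With more than four moments, the condition $E\|p\|^4=o(n\log k)$ suffices in general and cannot be improved. A different polytope removes this limit and keeps the linear program. We have not determined whether condition (i) is sharp for $\nu\le4$, nor the coverage of $\B$ for general designs outside \eqref{eq:range}.

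\appendix
\section*{Appendix}

\section{Proofs for the Results in the Main Text}

Constants $c,C$ do not depend on $n$. Put
$$
v_i=p(X_i)/\sqrt n,\quad s_i=v_ie_i,\quad S=\sum_is_i,\quad\hat Q=\sum_iv_iv_i^T,\quad f_i=v_i^T\hat Q^{-1}S.
$$
Then $\hat e_i=e_i-f_i$, and $\bar\beta\in\B$ means $\|\hat\Omega^{-1/2}S\|_\infty\le\sqrt n\,cv$. We have $D\equiv\hat\Omega-\Omega=D_1+D_2$, where
$$
D_1=\sum_is_is_i^T-\Omega,\qquad D_2=\sum_i(f_iv_i-2s_i)f_iv_i^T.
$$
With $\hat G_t=(\hat\Omega+tI)^{-1}$, the resolvent identity gives
\begin{equation}\label{eq:res}
\hat\Omega^{-1/2}-\Omega^{-1/2}=-\int\hat G_tDG_t\,d\mu=-\int G_tDG_t\,d\mu+\int\hat G_tDG_tDG_t\,d\mu.
\end{equation}
For unit vectors $u$ and $2\le q\le\nu$, Assumption \ref{a:mom} yields
\begin{equation}\label{eq:mom}
nE\|s_1\|^q\le C\lambda_q^q,\qquad nE|u^Ts_1|^q\le C\rho^{q/2-1}.
\end{equation}

We use Nazarov's inequality \citep[Lemma A.1]{CCK17} in the following form. For a Gaussian vector in $\R^K$ with variances bounded away from zero, moving every face of a rectangle by at most $\delta$ changes its probability by at most $C\delta\sqrt{\log(2K)}$.

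The following four lemmas are proved in Appendix \ref{s:aux}.

\begin{lemma}\label{l:clt}
Let $y_1,\dots,y_n$ be i.i.d.\ in $\R^K$ with $K=O(n)$, $Ey_1=0$ and $nEy_1y_1^T=I$. Suppose that $n\PP(\|y_1\|_\infty>1)\to0$ and that $\max_jnE|y_{1j}|^q$ is polynomially small for a fixed $q\in(2,3]$. Then, for $Z\sim N(0,I)$, $\PP(\sum_iy_i\in R)-\PP(Z\in R)\to0$ uniformly over closed rectangles $R$.
\end{lemma}

For a nonrandom $h\in\R^k$, we say that \emph{condition $\mathrm L(h)$} holds if
\begin{equation}\label{eq:lin}
\|\hat\Omega^{-1/2}S-\Omega^{-1/2}S-h\|_\infty=o_P(1/\sqrt{\log k})
\end{equation}
and at least one of $\|D\|+\max_i|f_i|$ and $\|D\|_F^2+\sum_if_i^2\|v_i\|^2$ is $o_P(1/\log k)$. In the next three lemmas, Assumption \ref{a:mom} holds and $\rho$ is polynomially small.

\begin{lemma}\label{l:reduce}
If $\lambda_\nu\to0$ and $\mathrm L(h)$ holds, then $\PP(\bar\beta\in\B)=\Pi(h)+o(1)$.
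\end{lemma}

\begin{lemma}\label{l:expand}
Condition $\mathrm L(0)$ holds in cases (i) and (iii) of Theorem \ref{t:size}. Condition $\mathrm L(b)$ holds if $\nu\ge4$ and \eqref{eq:range} is satisfied.
\end{lemma}

\begin{lemma}\label{l:sym}
Condition $\mathrm L(0)$ holds in case (iv) of Theorem \ref{t:size}.
\end{lemma}

\subsection{Proof of Theorem \ref{t:size}}\label{s:pf1}

\begin{proof}
By \eqref{eq:incl}, only the first assertion needs proof. Cases (i), (iii) and (iv) follow from Lemmas \ref{l:reduce}--\ref{l:sym}. In case (ii), $\lambda_4^4=o(\log k)$, and $\lambda_\nu^\nu\le\rho^{\nu/2-2}\lambda_4^4$ is polynomially small. Hence \eqref{eq:range} holds, and Theorem \ref{t:formula}, proved below, gives $\|b\|=o(\sqrt{\log k})$. Every subsequence has a further subsequence on which $k$ is bounded or tends to infinity. In either case $\Pi(b)\to1-\alpha$.
\end{proof}

We also verify that \eqref{eq:old} implies the hypotheses of the theorem. It gives $\rho\le Cn^{-2/\nu}/\log k$, so $\rho$ is polynomially small. Since $E\|p\|^2\le Ck$, we have $\lambda_q^q\le Ck\rho^{q/2-1}$.

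Let $\nu\le4$. If $k\le n^{(1-2/\nu)/2}$, then $\lambda_\nu$ is polynomially small. Otherwise $\log k\ge c\ell$, and $k\le Cn\rho$ gives $\lambda_\nu^\nu\le Cn\rho^{\nu/2}\le C\ell^{-\nu/2}$. In both cases $\lambda_\nu^4\log k=O(1/\ell)$, which gives (i).

Let $\nu>4$. Then $\lambda_4^4\le C\rho k=O(1)$. Separating $k\le\rho^{-1/2}$ from $k>\rho^{-1/2}$, we obtain $\lambda_4^4/\log k\le C\{\sqrt\rho+1/\log(1/\rho)\}\to0$, which is (ii).

\subsection{Proof of Theorem \ref{t:formula}}

\begin{proof}
Condition \eqref{eq:range} makes $\rho$ and $\lambda_\nu$ polynomially small, so the coverage formula follows from Lemmas \ref{l:reduce} and \ref{l:expand}. For a unit vector $u$, conditioning on $X$ in \eqref{eq:b} and applying the Cauchy--Schwarz inequality gives
$$
|u^Tb|\le\frac C{\sqrt n}\int\frac{E[|u^TG_tp|\,\|p\|^2]}{1+t}\,d\mu\le C\left(\frac{E\|p\|^4}n\right)^{1/2}=C\lambda_4^2.
$$
If $\|b\|\to0$, the total variation distance between $N(b,I)$ and $N(0,I)$ tends to zero.

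Now let $k\to\infty$, so that $c_\alpha\sim\sqrt{2\log k}$, and suppose $\|b\|\le\vartheta c_\alpha$ for a fixed $\vartheta<1$. Let $T(x)=\PP(|N(x,1)|>c_\alpha)$. Then $kT(0)\to-\log(1-\alpha)$, and $T(x)/T(0)\to1$ uniformly over $|x|\le c_\alpha^{-2}$ by Mills' ratio. At most $c_\alpha^6$ coordinates have $|b_j|>c_\alpha^{-2}$, and every coordinate has $T(b_j)\le2\exp\{-(1-\vartheta)^2c_\alpha^2/2\}$. Therefore $\max_jT(b_j)\to0$ and $\sum_jT(b_j)\to-\log(1-\alpha)$. It follows that $\Pi(b)=\prod_j\{1-T(b_j)\}\to1-\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

\begin{proof}
Here $\bar\beta=0$, $e=Y$, $Q=\Omega=I$, $\|p\|^2\equiv k$ and $Ep=(1,0,\dots,0)^T$. Since $\int(1+t)^{-2}d\mu=1/2$, we have $b=-\mu_3k\,Ep/(2\sqrt n)$. The ratio
$$
\frac{\|b\|^2}{2\log k}=\frac{\mu_3^2k^2}{8n\log k}
$$
increases in $k\ge2$ and tends to $\mu_3^2x^2/4$ along $k\sim x\sqrt{n\log n}$. In case (a), condition \eqref{eq:range} holds with $\nu=5$. The claim follows from Theorem \ref{t:formula} by passing to subsequences as above.

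For (b), let $N_j$, $\bar e_j$ and $V_j$ be the count, the sample mean of $e$, and its sample variance with divisor $N_j$ in cell $j$. The basis is an orthogonal transformation of the normalized cell indicators, and the first row of the transformation is $k^{-1/2}(1,\dots,1)$. In the indicator basis $\hat\Omega$ is diagonal, with entries $kN_jV_j/n$. Symmetric square roots commute with orthogonal changes of basis. Thus, if $p^T\beta$ takes the value $g_j\ge0$ on cell $j$, the first coordinate of $\sqrt n\hat\Omega^{-1/2}E_n[p(Y-p^T\beta)]$ is
$$
\frac1{\sqrt k}\sum_j\frac{\sqrt{N_j}(\bar e_j-g_j)}{\sqrt{V_j}}\ \le\ W\equiv\frac1{\sqrt k}\sum_j\frac{\sqrt{N_j}\,\bar e_j}{\sqrt{V_j}}.
$$

The two values of $e$ solve $e^2=1+\mu_3e$, so $V_j=1+\mu_3\bar e_j-\bar e_j^2$. Bernstein's inequality and a union bound give $\max_j|kN_j/n-1|+\max_j|\bar e_j|=o_P(1)$. Hence $\bar e_j/\sqrt{V_j}=\bar e_j-(\mu_3/2+o_P(1))\bar e_j^2$ uniformly in $j$. Given the design, the variables $\sqrt{N_j}\bar e_j$ are independent, with mean zero, variance one and bounded fourth moments. So $k^{-1/2}\sum_j\sqrt{N_j}\bar e_j=O_P(1)$ and $k^{-1}\sum_jN_j\bar e_j^2\to1$ in probability. Consequently
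$$
W=O_P(1)-(1+o_P(1))\frac{\mu_3k}{2\sqrt n}.
$$

Each coordinate of the bootstrap vector $\sqrt n\hat\Omega^{-1/2}E_n[\eta p\hat e]$ is a Rademacher sum of variance one. Hoeffding's inequality gives $\sqrt n\,cv\le\sqrt{2\log(2k/\alpha)}$. In case (b), $W<-\sqrt{2\log(2k/\alpha)}$ with probability tending to one. On that event no $\beta\in\B$ satisfies the shape restriction.
\end{proof}

\subsection{Proof of Theorem \ref{t:new}}

\begin{proof}
By the matrix inequality \eqref{eq:tropp} below and Chebyshev's inequality, $\|\tilde Q-Q\|=O_P(\sqrt\rho\,\ell)$ and $\|\tilde\beta_0-\bar\beta\|=O_P(\sqrt{\rho\ell})$. We condition on $I_0$ and may assume $\|\tilde Q-Q\|\le\sqrt\rho\,\ell^2$ and $\|\tilde\beta_0-\bar\beta\|\le1$. Rescaling a direction does not change $\widehat\B$, so let $\|u_j\|=1$. Then $\sigma_j^2\equiv\sigma^2(d_j)=u_j^T\Omega u_j+O(\ell^{-5})$.

\emph{Step 1: the pilot estimates.} Let $\tilde p=\tilde Q^{-1/2}p$. The eigenvalues of $H=E[\tilde p\tilde p^T]$ lie in $[1/2,2]$ for large $n$. Let $x_t$ be $\tilde Q^{1/2}(\beta-\bar\beta)$ after $t$ updates. Then $x_t=x_{t-1}+\gamma\tilde p(e-\tilde p^Tx_{t-1})$ with a fresh observation, and the conditional mean of $x_t$ is $(I-\gamma H)x_{t-1}$. Put $\Sigma_t=E[x_tx_t^T]$. By independence, $E[(\tilde p^Tx_{t-1})^2\mid\tilde p]\le C\xi^2\|\Sigma_{t-1}\|$. Since $\gamma\xi^2\asymp\rho\ell^4\to0$,
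$$
\|\Sigma_t\|\le(1-\gamma/2)^2\|\Sigma_{t-1}\|+C\gamma^2(1+\xi^2\|\Sigma_{t-1}\|)\le(1-\gamma/2)\|\Sigma_{t-1}\|+C\gamma^2.
$$
As $(1-\gamma/2)^m\le1/n$, the independent errors $\Delta_l=\tilde\beta_l-\bar\beta$ satisfy $\|E[\Delta_l\Delta_l^T]\|\le C\ell^4/n$.

\emph{Step 2: the ideal scores.} Let $\psi$ denote clipping at $\pm T$, where $T=\sqrt n/\ell^4$, and let $\zeta_j=\psi(u_j^Tpe)$. We have $E|u_j^Tpe|^\nu\le C\xi^{\nu-2}$ and $(\xi/T)^{\nu-2}=O(\ell^{-5})$. Hence $\sqrt n|E\zeta_j|=O(1/\ell)$ and $\mathrm{Var}(\zeta_j)=\sigma_j^2+O(\ell^{-5})$, uniformly in $j$. Bernstein's inequality gives
\begin{equation}\label{eq:cov}
\max_{j,j'}\left|E_N[\zeta_j\zeta_{j'}]-\mathrm{Cov}(\zeta_j,\zeta_{j'})\right|=O_P\left(T\sqrt{\ell/n}+T^2\ell/n\right)=O_P(\ell^{-3}).
\end{equation}

\emph{Step 3: the medians.} Let $Q_N=E_N[pp^T]$ and $H_{jl}^2=E_N[(u_j^Tp)^2(p^T\Delta_l)^2]$. Since $\psi$ is 1-Lipschitz, $E_N[(\zeta_{jl}-\zeta_j)^2]\le H_{jl}^2$. For real $z$ and $h$,
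$$
|\psi(z-h)-\psi(z)+h|\le|h|\,1\{|z|+|h|>T\}\le|h|(|\psi(z)|+|h|)/T.
$$
Using $d_j=\tilde Qu_j$ and the Cauchy--Schwarz inequality, we get
$$
\left|d_j^T\Delta_l+E_N[\zeta_{jl}-\zeta_j]\right|\le|u_j^T(\tilde Q-Q_N)\Delta_l|+H_{jl}\left(E_N[\zeta_j^2]^{1/2}+H_{jl}\right)/T.
$$

Call $(j,l)$ good if $H_{jl}\le C'\sqrt\rho\,\ell^2$ and $\sqrt n|u_j^T(\tilde Q-Q_N)\Delta_l|\le C'\sqrt\rho\,\ell^4$. Condition on the last $N$ observations, on the event $\|Q_N-Q\|\le\sqrt\rho\,\ell^2$, whose probability tends to one. By Step 1 and Markov's inequality, each pair is good with probability at least $3/4$ if $C'$ is large. For fixed $j$ these events are independent over $l$. By Hoeffding's inequality, outside an event of probability $Je^{-L/8}\to0$, every $j$ has more than $L/2$ good pairs.

A median lies in any interval that contains more than half of the values. Since $\sqrt\rho\,\ell^6=O(1/\ell)$, it follows that, uniformly in $j$,
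\begin{gather*}
\sqrt N(\hat\theta_j-d_j^T\bar\beta)=\sqrt NE_N[\zeta_j-E\zeta_j]+O_P(1/\ell),\qquad\hat\sigma_j=\sigma_j+O_P(\ell^{-3}),\\
\med_l\sqrt NE_N[\eta\zeta_{jl}]=\sqrt NE_N[\eta\zeta_j]+O_P(1/\ell).
\end{gather*}
The last line uses that $\sqrt NE_N[\eta(\zeta_{jl}-\zeta_j)]$ is conditionally normal with variance at most $H_{jl}^2$, and a union bound over good pairs.

\emph{Step 4: calibration and length.} Let $Z$ be centered Gaussian with the covariance of $(\zeta_j)$, and let $F$ be the distribution function of $\max_j|Z_j|/\sigma_j$. We use two results, both valid when the variances are bounded above and away from zero.
\begin{itemize}
\item For centered i.i.d.\ vectors with coordinates bounded by $2T$, the Gaussian approximation error over rectangles is at most $C\{T^2\log^7(Jn)/N\}^{1/6}$ \citep[Proposition 2.1]{CCK17}. Here this is $O(\ell^{-1/6})$.
\item If two Gaussian covariance matrices differ entrywise by at most $\delta$, the Kolmogorov distance between the absolute maxima is at most $C\delta^{1/3}\{1\vee\log(2J/\delta)\}^{2/3}$ \citep[Theorem 2]{CCK15}. By \eqref{eq:cov}, this is $O_P(\ell^{-1/3})$ for the multiplier vector.
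\end{itemize}
Both maxima are $O_P(\sqrt\ell)$, and $F$ is $C\sqrt\ell$-Lipschitz by Nazarov's inequality, so the errors in Step 3 are negligible. Thus the distribution function of $\max_j\sqrt N|\hat\theta_j-d_j^T\bar\beta|/\hat\sigma_j$ and its bootstrap version are both uniformly within $o_P(1)$ of $F$. This proves $\PP(\bar\beta\in\widehat\B)\to1-\alpha$, and \eqref{eq:incl} gives size control. A union bound gives $1-F(\sqrt{2\log(2J/\alpha)})\le\alpha/2+o(1)$, which bounds $\widehat{cv}$.

For a listed direction, \eqref{eq:length} follows from the definition of $\widehat\B$ and the consistency of $\hat\sigma_j$. If the coordinate vectors are listed, $\widehat\B$ has Euclidean diameter $O_P(\widehat{cv}\sqrt{k/n})$. Changing a unit direction by $1/n$ then changes the width of $\widehat\B$ by $o_P(\widehat{cv}/\sqrt n)$ and changes $\sigma(\cdot)$ by $O(1/n)$. This proves the last assertion.
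\end{proof}

\section{Proofs for the Auxiliary Lemmas}\label{s:aux}

\subsection{Proof of Lemma \ref{l:clt}}

The proof is a Lindeberg replacement in which only faces near the current sum contribute. See \citet{SZ} for a much finer use of this idea.

\begin{proof}
Independent vectors $y_i'\sim N(0,I/n)$ satisfy the same hypotheses. Replace each $y_i$ and $y_i'$ by zero if its sup norm exceeds one. This changes the two sums with probability $o(1)$. By H\"older's inequality, a modified vector $y$ of either kind satisfies
$$
n|Ey_j|+|nEy_jy_l-1\{j=l\}|+nE|y_jy_ly_m|\le\varepsilon_n
$$
for all $j,l,m$, where $\varepsilon_n$ is polynomially small.

Fix $B>0$. Let $R=\prod_jR_j$, and first suppose that $\sum_j\PP(Z_j\notin R_j)\le B+1$. Put $r_j=\mathrm{dist}(0,R_j^c)$ and $t_j=\min\{(r_j-2)_+,\sqrt{2\ell}\}$. We have $\Phi(-r_j)\le\PP(Z_j\notin R_j)$ and $e^{-t_j^2/2}\le n^{-1}+e^{C\sqrt\ell}\Phi(-r_j)$. Therefore
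$$
\sum_je^{-t_j^2/2}\le n^{o(1)}.
$$

Let $V$ be a sum of at most $n$ independent modified vectors of either kind. Let $u$ have at most three nonzero entries, each bounded by $\sqrt{2\ell}$ in absolute value. Taylor's formula gives $\log Ee^{u^TV}\le\|u\|^2/2+\varepsilon_ne^{C\sqrt\ell}$. Chernoff's bound, applied to each sign pattern, yields
\begin{equation}\label{eq:chernoff}
\PP(|V_j|\ge t_j\text{ for all }j\in\mathcal J)\le C\prod_{j\in\mathcal J}e^{-t_j^2/2},\qquad|\mathcal J|\le3.
\end{equation}

Approximate $1_R$ from above or below by $F(x)=\prod_jF_j(x_j)$. Here $0\le F_j\le1$, the function $F_j$ equals $1_{R_j}$ except within $1/\ell$ of the endpoints of $R_j$, and its $m$th derivative is bounded by $C\ell^m$ for $m\le3$. If $\|x-V\|_\infty\le1$, a partial derivative of $F$ at $x$ involving the coordinates in $\mathcal J$ vanishes unless $|V_j|\ge t_j$ for all $j\in\mathcal J$.

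Exchange $y_i$ for $y_i'$ one index at a time. Expand $F$ to second order, with third-order remainder, around the sum $V$ of the other vectors. By independence and \eqref{eq:chernoff}, the total change in $EF$ is at most
$$
C\ell^3\varepsilon_n\Big(1+\sum_je^{-t_j^2/2}\Big)^3\to0.
$$
Nazarov's inequality bounds the smoothing error by $O(\ell^{-1/2})$. This proves the claim uniformly over such $R$.

For any other $R$, replace factors $R_j$ by $\R$ until $\sum_j\PP(Z_j\notin R_j)$ lies in $(B,B+1]$. The first case, applied to this larger rectangle, shows that both probabilities of $R$ are at most $e^{-B}+o(1)$. Let $B\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{l:reduce}}

\begin{proof}
Let $y_i=\Omega^{-1/2}s_i$ and $F_h(t)=\PP(\|Z+h\|_\infty\le t)$. By \eqref{eq:mom} and $\lambda_\nu\to0$, Lemma \ref{l:clt} applies to $y_i$. With \eqref{eq:lin} and Nazarov's inequality, it shows that the distribution function of $\|\hat\Omega^{-1/2}S\|_\infty$ is $F_h+o(1)$ uniformly.

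The bootstrap summands differ from $y_i$ by
$$
\Delta_i=\hat\Omega^{-1/2}v_i\hat e_i-y_i=(\hat\Omega^{-1/2}-\Omega^{-1/2})v_i\hat e_i-\Omega^{-1/2}v_if_i.
$$
Let $\Xi=\sum_i\Delta_i\Delta_i^T$. Since $\|D\|=o_P(1)$, \eqref{eq:res} gives
$$
\|\Xi\|=O_P\big(\|D\|^2+\max_if_i^2\big),\qquad\mathrm{tr}\,\Xi=O_P\Big(\|D\|_F^2+\sum_if_i^2\|v_i\|^2\Big).
$$
The conditional mean of $\|\sum_i\eta_i\Delta_i\|_\infty$ is at most $\min\{\mathrm{tr}\,\Xi,\,2\|\Xi\|\log(2k)\}^{1/2}$. By $\mathrm L(h)$, this is $o_P(1/\sqrt{\log k})$.

Take an independent copy $\eta'$ of the multipliers. Lemma \ref{l:clt} also applies to $(\eta_iy_i,\eta_i'y_i)\in\R^{2k}$. Let $F^*$ be the conditional distribution function of $\|\sum_i\eta_i(y_i+\Delta_i)\|_\infty$. For every sequence $t_n$, we conclude that $EF^*(t_n)=F_0(t_n)+o(1)$ and $E[F^*(t_n)^2]=F_0(t_n)^2+o(1)$. Hence $F^*(t_n)-F_0(t_n)=o_P(1)$. For small $\delta>0$ and $t_\pm=F_0^{-1}(1-\alpha\pm\delta)$, it follows that $\PP(t_-\le\sqrt n\,cv\le t_+)\to1$.

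Since $F_0=(2\Phi-1)^k$, Mills' inequality gives $F_0'(t)\ge2kt\Phi(-t)F_0(t)\ge tF_0(t)\{1-F_0(t)\}$. Also $t_-\ge c\sqrt{\log k}$. Thus $t_+-t_-\le C\delta/\sqrt{\log k}$, and Nazarov's inequality gives $F_h(t_+)-F_h(t_-)\le C\delta$. As $t_-\le c_\alpha\le t_+$ and $F_h(c_\alpha)=\Pi(h)$, the result follows by letting $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{l:expand}}

We use two matrix facts. First, independent centered symmetric $k\times k$ matrices with $\|B_i\|\le R$ satisfy \citep[Theorem I]{Tropp}
\begin{equation}\label{eq:tropp}
\Big(E\Big\|\sum_iB_i\Big\|^2\Big)^{1/2}\le C\Big\|\sum_iEB_i^2\Big\|^{1/2}\sqrt{\log(2k)}+CR\log(2k).
\end{equation}
Second, for vectors $x_i$ with $K^2=\|\sum_ix_ix_i^T\|$ and scalars $c_i$,
\begin{equation}\label{eq:frame}
\begin{gathered}
\Big\|\sum_ix_ic_i\Big\|^2\le K^2\sum_ic_i^2,\qquad\Big\|\sum_ix_ic_iv_i^T\Big\|_F^2\le K^2\sum_ic_i^2\|v_i\|^2,\\
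\Big\|\sum_ix_ic_iv_i^T\Big\|\le K\|\hat Q\|^{1/2}\max_i|c_i|.
\end{gathered}
\end{equation}

\begin{proof}
Write $\epsilon=\lambda_\nu$ and $\kappa=\lambda_4^2+\epsilon^2$. In all three cases $\epsilon\to0$.

\emph{Step 1: truncation and basic bounds.} Fix $M\ge1$. In every sample quantity replace $e_i$ by $e_i1\{\|s_i\|\le M\epsilon\}$, keeping $\Omega$ and $b$ unchanged. By \eqref{eq:mom}, this alters the sample with probability at most $CM^{-\nu}$. It suffices to prove the lemma after this replacement, with constants depending on $M$. From now on $s_i$ is the truncated score.

The discarded part $s_i^\dagger$ satisfies $nE\|s_i^\dagger\|^q\le C\epsilon^q$ for $0<q\le\nu$. Together with H\"older's inequality and \eqref{eq:mom}, this gives
\begin{equation}\label{eq:trunc}
\begin{gathered}
\|ES\|\le C\rho^{1/2-1/\nu},\qquad\|nEs_1s_1^T-\Omega\|_F\le C\epsilon^2,\\
nE\|s_1\|^4+nE\|v_1\|^4\le C\kappa^2.
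\end{gathered}
\end{equation}
Let $z_i=s_i-Es_i$, $\bar S_I=\sum_{i\in I}z_i$ and $\bar S=S-ES$. Because $\|ES\|$ is polynomially small, we may use $\bar S$ in place of $S$ in \eqref{eq:lin} once $\|D\|=o_P(1)$.

Below, $A$ denotes a nonrandom matrix of bounded norm. Bernstein's inequality gives $\|u^T\bar S_I\|_{L^q}\le Cq\|u\|$ for $q\ge2$. Separating the term $z_i$, we see that the $L^q$ norm of $v_i^TA\bar S_I$ given observation $i$ is at most $Cq\|v_i\|$. Taking $q=4$ and $q\asymp\ell$, we obtain
\begin{equation}\label{eq:bern}
E\sum_i(v_i^TA\bar S)^4\le C\kappa^2,\quad\Big\|\max_i|v_i^TA\bar S_I|\Big\|_{L^4}\le C\sqrt\rho\,\ell,\quad E\|H\bar S_I\|_\infty\le C\ell\|H\|,
\end{equation}
for every index set $I$ and every nonrandom $k\times k$ matrix $H$.

Put $B_i=s_is_i^T-Es_is_i^T$. By \eqref{eq:tropp}, the $L^2$ norm of $\|\hat Q-Q\|$ is $O(\sqrt{\rho\ell})$. Uniformly in $I$, that of $\|\sum_{i\in I}B_i\|$ is $O(\epsilon\ell)$. If $\nu\ge4$, then $\|nE[\|s_1\|^2s_1s_1^T]\|\le C\rho$, and the latter bound improves to $O(\sqrt{\rho\ell}+\epsilon^2\ell)$.

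\emph{Step 2: case (iii).} We use the decay of inverses of banded matrices \citep[cf.][]{DMS}. Let $\|\cdot\|_{\rm row}$ be the largest absolute row sum. Suppose that a symmetric matrix $H$ is supported on the diagonal and the edges of the graph, with spectrum in a fixed compact subset of $(0,\infty)$. For small $c$ we have $\|I-cH\|\le\vartheta<1$. Each row of $(I-cH)^m$ has at most $C(1+m)^d$ nonzero entries. The Neumann series therefore gives
$$
\|H^{-1}\|_{\rm row}\le C\sum_m(1+m)^{d/2}\vartheta^m\le C.
$$

Apply this to $\hat Q$. Each $v_i$ has a bounded number of nonzero entries, and $\|S\|_\infty=O_P(\ell)$. Hence $\max_i|f_i|=O_P(\sqrt\rho\,\ell)$. By \eqref{eq:frame} and Step 1, $\|D\|=O_P((\epsilon+\sqrt\rho)\ell)$, which is polynomially small. Also $\|D\|_{\rm row}\le C\|D\|$. Now apply the inverse bound to $(\Omega+tI)/(1+t)$ and $(\hat\Omega+tI)/(1+t)$. By \eqref{eq:res}, $\|(\hat\Omega^{-1/2}-\Omega^{-1/2})S\|_\infty=O_P(\ell\|D\|)$. This proves $\mathrm L(0)$.

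\emph{Step 3: Euclidean bounds for the other two cases.} In case (i), $\lambda_4^4\le\rho^{2-\nu/2}\epsilon^\nu$ implies $\kappa^2\log k\to0$, and \eqref{eq:trunc} gives $\|D_1\|_F=O_P(\kappa)$. Under \eqref{eq:range}, $\|D_1\|=o_P(1)$ by Step 1. In both cases $\|\sum_is_is_i^T\|=O_P(1)$, and
$$
\phi\equiv\sqrt\rho\,\ell(1+\kappa)
$$
is polynomially small. We claim that
\begin{equation}\label{eq:U}
E\|D_1A\bar S\|^2+E\|(\hat Q-Q)A\bar S\|^2\le C\kappa^2.
\end{equation}

The matrix $ED_1$ contributes at most $C\|ED_1\|_F^2\le C\epsilon^4$. In $\sum_{i\ne l}B_iAz_l$, terms indexed by different unordered pairs are orthogonal. Its second moment is thus at most
$$
2n^2E\|B_1Az_2\|^2\le CnE\|B_1\|_F^2\le C\kappa^2.
$$
The diagonal sum $\sum_iB_iAz_i$ has total variance at most $CnE\|B_1\|_F^2$, since $z_i$ is bounded. Its mean in a unit direction $u$ is $nE[(u^Ts_1)(s_1^TAz_1)]$, which is $O(\kappa)$ by the Cauchy--Schwarz inequality. The same argument with $v_iv_i^T$ in place of $s_is_i^T$ completes the proof of \eqref{eq:U}.

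Decompose $f_i=f_i'+f_i''$, where
$$
f_i'=v_i^TQ^{-1}\bar S,\qquad f_i''=v_i^T\hat Q^{-1}\{ES-(\hat Q-Q)Q^{-1}\bar S\}.
$$
The vector in braces is $O_P(1+\kappa)$ by \eqref{eq:U}, so $\sum_i(f_i'')^2=O_P((1+\kappa)^2)$. Write $h_i=v_i^TA\bar S$. By \eqref{eq:bern},
$$
\max_i|f_i|=O_P(\phi),\quad\sum_i(f_i'')^2h_i^2=O_P(\phi^2),\quad\sum_if_i^2(h_i^2+\|v_i\|^2)=O_P(\kappa^2+\phi^2).
$$
Hence \eqref{eq:frame} and \eqref{eq:U} give
\begin{equation}\label{eq:D}
\|D_2\|=O_P(\phi),\qquad\|D_2\|_F+\|DA\bar S\|=O_P(\kappa+\phi).
\end{equation}

We apply these bounds with $A=(1+t)G_t$. Every bound involving $A$, here and in Step 4, is a sum of products of an $O_P(1)$ factor free of $t$ and a variable whose mean is bounded by the stated rate uniformly in $t$. By Fubini's theorem, such bounds can be integrated against the finite measure $(1+t)^{-2}d\mu$.

In case (i), the first identity in \eqref{eq:res} now gives $\|(\hat\Omega^{-1/2}-\Omega^{-1/2})\bar S\|=O_P(\kappa+\phi)$. Also $\|D\|_F^2+\sum_if_i^2\|v_i\|^2=O_P(\kappa^2+\phi^2)$. This proves $\mathrm L(0)$.

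\emph{Step 4: the shift.} Assume $\nu\ge4$ and \eqref{eq:range}, and put $\chi=\phi+\epsilon^2\ell$. Then $\|D\|+\max_i|f_i|=O_P(\chi)$, and $\chi(\ell+\kappa)$ is polynomially small. Call a vector negligible if its sup norm is $O_P(\chi(\ell+\kappa))$. By \eqref{eq:D}, the last integral in \eqref{eq:res}, applied to $\bar S$, is negligible. In view of \eqref{eq:b}, it remains to show that, up to negligible vectors,
\begin{align}
AD_1A\bar S&\approx nA\,E[s_1(s_1^TAs_1)],\label{eq:first}\\
AD_2A\bar S&\approx-2nA\,E[s_1(v_1^TQ^{-1}\Omega Av_1)].\label{eq:second}
\end{align}
Indeed, undoing the truncation changes the right sides by only $O(\epsilon^3)$ and $O(\rho\epsilon)$.

We use decoupling by a random partition \citep[cf.][Section 6.1]{Vershynin}. Assign the indices independently and uniformly to classes $I_1,\dots,I_m$. A sum over $m$-tuples of distinct indices equals $m^m$ times the average, over assignments, of the sum over $I_1\times\dots\times I_m$.

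Consider \eqref{eq:first}. The contribution of $ED_1$ is $O_P(\epsilon^2)$. Decoupling with $m=2$, and applying \eqref{eq:bern} given the observations in $I_1$, we get
$$
E\Big\|\sum_{i\ne l}AB_iAz_l\Big\|_\infty\le C\ell\max_IE\Big\|\sum_{i\in I}B_i\Big\|\le C\ell\chi.
$$
The diagonal sum $\sum_iB_iAz_i$ has mean $nE[s_1(s_1^TAs_1)]+O(1/n)$ and total variance at most $CnE\|s_1\|^6$. This is $O(\epsilon^6)$ if $\nu\le6$, by truncation, and $O(\rho\kappa^2)$ if $\nu>6$. Thus \eqref{eq:first} holds.

For \eqref{eq:second}, write
$$
D_2A\bar S=-2\sum_is_if_i'h_i-2\sum_is_if_i''h_i+\sum_iv_if_i^2h_i.
$$
By \eqref{eq:frame} and Step 3, the last two sums have Euclidean norms $O_P(\phi)$ and $O_P(\phi(\kappa+\phi))$. The first sum is
$$
\sum_is_if_i'h_i=\sum_{i,l,m}s_i(v_i^TQ^{-1}z_l)(z_m^TAv_i).
$$
We split it into three parts.

(a) The terms with $l=m$ sum to $\sum_is_iv_i^TQ^{-1}(\sum_lz_lz_l^T)Av_i$. We have $\|\sum_lz_lz_l^T-\Omega\|\le\|D_1\|+O_P(\sqrt k/n)=O_P(\chi)$. By \eqref{eq:frame}, replacing the inner matrix by $\Omega$ costs $O_P(\chi\kappa)$. What remains is an i.i.d.\ sum with mean $nE[s_1(v_1^TQ^{-1}\Omega Av_1)]$ and total variance at most $CnE\|v_1\|^6\le C\rho\kappa^2$.

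(b) By \eqref{eq:frame} and \eqref{eq:bern}, the terms with $l=i\ne m$ sum to a vector of norm at most
$$
O_P(1)\max_i|v_i^TA(\bar S-z_i)|\Big(\sum_i\|v_i\|^2\|z_i\|^2\Big)^{1/2}=O_P(\phi).
$$
The terms with $m=i\ne l$ obey the same bound.

(c) For three distinct indices, decoupling leads, after multiplication by $A$, to
$$
A\Big[\sum_{i\in I_1}s_i(v_i^TQ^{-1}\bar S_{I_2})v_i^T\Big]A\bar S_{I_3}.
$$
The bracket is independent of $\bar S_{I_3}$. Its expected norm is $O(\sqrt\rho\,\ell)$ by \eqref{eq:frame}, H\"older's inequality and Step 1. By \eqref{eq:bern}, the expected sup norm of the display is $O(\sqrt\rho\,\ell^2)$.

This proves \eqref{eq:second}, and hence $\mathrm L(b)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:sym}}

\begin{proof}
We do not truncate in this proof. Let $r=g_0-p^T\bar\beta$.

\emph{Step 1: the case $r=0$.} Let $\tilde\Omega=\sum_is_is_i^T$. By \eqref{eq:mom} and Step 1 of the preceding proof, there is $\chi=n^{-c}$ such that, with probability tending to one,
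$$
\max_i\|v_i\|+\max_i\|s_i\|+\|\hat Q-Q\|+\|\tilde\Omega-\Omega\|\le\chi.
$$
This event depends only on $(X_i,|e_i|)_{i\le n}$, and we condition on such a realization. The signs of the $e_i$ are then independent Rademacher variables. Write $U\prec a$ if $\|U\|_{L^q}=O(n^\delta a)$ for every fixed $q$ and $\delta>0$. All such bounds will be uniform in $t$ and in nonrandom unit vectors $u$. They are preserved by products and by maxima over $O(n)$ variables. Khintchine's inequality gives $\bar f\equiv\max_i|f_i|\prec\chi$, and \eqref{eq:frame} gives $\|D_2\|\le C\bar f(1+\bar f)\prec\chi$.

Let $\tilde G_t=(\tilde\Omega+tI)^{-1}$, and define
$$
x_0=(1+t)\tilde G_tS,\qquad x_m=-\tilde G_tD_2x_{m-1}.
$$
Let $\partial_l$ denote the change caused by flipping the $l$th sign, and let $J_m$ be the matrix with columns $\partial_lx_m$. We claim that, for each fixed $m$,
\begin{equation}\label{eq:induct}
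\|J_m\|\prec\chi^m,\qquad u^Tx_m\prec\chi^m.
\end{equation}
The first bound implies the second. Indeed, $u^Tx_m$ is an odd polynomial in the signs of degree at most $2m+1$. It therefore has mean zero, and its variance is at most $E\|J_m\|^2$ by the Efron--Stein inequality. For $q\ge2$, a polynomial of degree $d$ in Rademacher variables has $L^q$ norm at most $(q-1)^{d/2}$ times its $L^2$ norm \citep[Theorem 9.21]{ODonnell}.

We prove the first bound by induction, starting from $\|J_0\|\le C$. Let $\Gamma_{il}=\partial_lf_i=-2v_i^T\hat Q^{-1}s_l$. The matrix $\Gamma$ has bounded operator norm, hence so does its entrywise square. Also $\sum_l\Gamma_{il}^2\le C\chi^2$. Direct calculation gives
$$
\partial_lD_2=\sum_i(2f_iv_i-2s_i+\Gamma_{il}v_i)\Gamma_{il}v_i^T+4(f_l+\Gamma_{ll})s_lv_l^T.
$$
For any vector $x$ and any unit vector $u$, the two operator norm bounds give the first inequality below. The second follows from \eqref{eq:frame} and the bound on $\sum_l\Gamma_{il}^2$:
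$$
\sum_l\{u^T(\partial_lD_2)x\}^2\le C(1+\bar f)^2\max_i(v_i^Tx)^2,\qquad\sum_l\|(\partial_lD_2)u\|^2\le C(1+\bar f)^2\chi^2.
$$
The product rule $\partial_l(D_2x)=D_2\partial_lx+(\partial_lD_2)x+(\partial_lD_2)\partial_lx$ and the induction hypothesis now yield
$$
\|J_m\|\le C(1+\bar f)\Big\{(\bar f+\chi)\|J_{m-1}\|+\max_i|v_i^Tx_{m-1}|\Big\}\prec\chi^m.
$$
This proves \eqref{eq:induct}.

Let $\mathcal E$ be the event that $\|D_2\|\le\lambda_{\min}(\tilde\Omega)/2$. Its probability tends to one. On $\mathcal E$, $\|\hat G_t\|\le C$ and
$$
(1+t)\hat G_tS=\sum_{m=0}^{M}x_m-\hat G_tD_2x_M.
$$
For a large fixed $M$, $\|D_2x_M\|\prec\chi^{M+1}\sqrt k\le\chi$. Khintchine's inequality also gives $(1+t)u^T(\tilde G_t-G_t)S\prec\chi$. Thus
\begin{equation}\label{eq:iso}
1_{\mathcal E}(1+t)\|(\hat G_t-G_t)S\|_\infty\prec\chi,\qquad1_{\mathcal E}(1+t)\max_i|v_i^T\hat G_tS|\prec\sqrt\rho.
\end{equation}
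Since $\int(1+t)^{-1}d\mu=1$, the first bound shows that $\|(\hat\Omega^{-1/2}-\Omega^{-1/2})S\|_\infty$ is polynomially small. So is $\|D\|+\bar f$. Hence $\mathrm L(0)$ holds.

\emph{Step 2: general $r$.} Let $\bar r=\sup_x|r(x)|$. Mark with a superscript $0$ the quantities computed from $e^0=Y-g_0(X)$ in place of $e$. Since $\|\Omega-\Omega^0\|\le C\bar r^2\to0$, Step 1 applies to them. As $E[pr]=0$, we have $\|S-S^0\|=O_P(\xi\bar r)$. Consequently $\|\Omega^{-1/2}S-(\Omega^0)^{-1/2}S^0\|=O_P(\xi\bar r)$.

Write $\hat e_i=\hat e_i^0+\hat r_i$, where $\hat r_i$ is the least squares residual of $r(X_i)$. Then $\sum_i\hat r_i^2\le n\bar r^2$ and $\max_i(|\hat r_i|+|f_i-f_i^0|)=O_P(\xi\bar r)$. Apply \eqref{eq:frame} to
$$
\hat\Omega-\hat\Omega^0=\sum_i(2v_i\hat e_i^0+v_i\hat r_i)\hat r_iv_i^T.
$$
It gives $\|\hat\Omega-\hat\Omega^0\|=O_P(\xi\bar r)$ and
$$
\|(\hat\Omega-\hat\Omega^0)\hat G_t^0S^0\|\le O_P(1)\sqrt n\,\bar r\max_i|v_i^T\hat G_t^0S^0|,
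$$
with the $O_P(1)$ factor free of $t$. The resolvent identity and the second bound in \eqref{eq:iso} then yield
$$
\|\hat\Omega^{-1/2}S-(\hat\Omega^0)^{-1/2}S^0\|=O_P(n^\delta\xi\bar r)
$$
for every $\delta>0$. Because $\xi\bar r$ is polynomially small, $\mathrm L(0)$ follows from Step 1.
\end{proof}

\end{document}
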